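# Optimal Complexity of Stochastic Nonconvex Optimization with Heavy-Tailed Derivatives of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free cost of finding an $\varepsilon$-stationary point of a nonconvex function whose first $m$ derivatives are Lipschitz. The algorithm receives unbiased estimates of the gradient and of an arbitrary set of higher derivatives. Each order has its own noise level, tail index and price per query. When the noise bound of each higher derivative is at least the bound on that derivative, our upper and lower bounds agree for small $\varepsilon$, up to a factor depending only on $m$ and the tail index of the gradient. The resulting exponent of $\varepsilon$ is exact for any fixed positive noise levels. The lower bound covers all randomized algorithms, even with exact function values and multi-point queries.

It follows that the *elbow effect*, by which derivatives beyond the second do not improve the stochastic rate, can fail when the tail indices differ. For every $m$ there are tail indices under which each order up to $m$ strictly improves the exponent. Even so, the gradient and at most one other derivative always suffice. The elbow returns when the estimators are derivatives of one sample loss, all prices are equal and all tail indices are at most two. In that case, two gradient evaluations per sample are optimal among methods of every order.

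## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ is smooth, possibly nonconvex, and accessible through noisy derivatives. The task is to return a random point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.

Without noise, every additional derivative helps: methods of order $m$ have complexity $\Theta(\varepsilon^{-1-1/m})$ (Birgin et al., 2017; Carmon et al., 2020). Arjevani et al. (2020) found that noise of finite variance destroys this hierarchy. Stochastic Hessians improve the complexity from $\varepsilon^{-4}$ to $\varepsilon^{-3}$, and no further derivative improves the exponent. They called this the elbow effect.

Gradient noise in machine learning is often heavy-tailed (Zhang et al., 2020), which is modeled by a finite moment of some order $p\in(1,2]$. Sadiev et al. (2025) extended the second-order theory to derivatives that share one such tail index. Fradin, Sadiev, Condat and Richtárik (2025) then gave the Hessian its own index $q$ and obtained the term $\varepsilon^{-2-p/(q(p-1))}$. Their result shows that the value of a derivative depends on how its tails compare with those of the gradient. It stops at order two, which suggests a question:

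*If every derivative has its own tails and its own price, which derivatives are worth querying, and what is the optimal complexity?*

### 1.1 Our Contributions

Let $S\subseteq\{1,\dots,m\}$, with $1\in S$, be the set of available orders. Suppose that the noise at order $k$ has a finite $p_k$-th moment, and put $\tau_k=\min\{1/2,\,1-1/p_k\}$. For fixed positive problem constants and prices, we prove that the dimension-free complexity is $\Theta(\varepsilon^{-e(S)})$, where

$$e(S)=\frac1{\tau_1}+\max\left\{0,\;1+\min\left\{\frac1m,\;\min_{k\in S\setminus\{1\}}\frac{\tau_1-\tau_k}{(k-1)\tau_1}\right\}\right\}.\tag{2}$$

**Table 1.** Exponents of $1/\varepsilon$ for fixed problem constants. Here $p,q\le2$ and $p'=p/(p-1)$.

| Orders | Tail indices | Exponent | Reference |
|---|---|---|---|
| $1,\dots,m$, with $m\ge2$ | all equal to $2$ | $3$ | Arjevani et al. (2020) |
| $1,2$ | both equal to $p$ | $p'+1$ | Sadiev et al. (2025) |
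| $1$ | $p$ | at most $p'+1+1/m$ | He et al. (2026) |
| $1,2$ | $p,q$ | at most $\max\{p',2+p'/q\}$ | Fradin et al. (2025) |
| **any $S$** | **$p_1>1$, other $p_k\in[1,\infty]$** | **exactly $e(S)$** | **Corollary 4.2** |

- **Tight lower bounds.** Theorem 3.1 applies to every randomized algorithm, with exact function values, multi-point queries and arbitrary prices. It covers heavy tails and almost surely bounded noise, in any combination across the orders.

- **An optimal method.** Theorem 4.1 matches the lower bound in all parameters, up to an additive deterministic term that is dominated for small $\varepsilon$. Both theorems assume that each higher-order noise bound is at least the bound on the corresponding derivative. The method uses gradients and tensor-vector products of at most one other order.

- **Failure of the elbow.** Corollary 4.3 says exactly when an order beyond two improves the exponent. For example, take $m=3$ and $(p_1,p_2,p_3)=(2,\tfrac53,\tfrac53)$. On one and the same function class, methods of order one, two and three have optimal exponents $\tfrac{10}3$, $\tfrac{16}5$ and $\tfrac{31}{10}$.

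- **Exchange rates between derivatives.** Corollary 4.4 gives the sharp trade-off between the numbers of gradient and order-$k$ queries under finite variance.

- **Sample losses.** Suppose that all estimators are derivatives of one sample loss, prices are equal and every $p_k\le2$. Theorem 5.1 shows that the optimal rate is unchanged and is attained with gradients alone, using at most two per sample.

### 1.2 Related Works

**Lower bounds for stochastic derivatives.** The closest works are Arjevani et al. (2020) and Fradin et al. (2025), whose lower bounds are proved for zero-respecting algorithms. Jiang (2027) extends the two-index first-order bound to randomized algorithms and attains it without knowing the indices. Our hard function follows the chain of Carmon et al. (2020), with the smooth gate and Bernoulli masking of Arjevani et al. (2023). For light tails we hide a dense direction in weakly informative samples, an idea used for finite sums by Peng et al. (2026). Here the direction must be hidden in all derivative tensors, at a different rate for each order.

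**Transporting gradient estimates.** Momentum can be corrected by a gradient difference on one sample (Cutkosky and Orabona, 2019) or by a Hessian-vector product (Tran and Cutkosky, 2022; Salehkaleybar et al., 2022). It can also be corrected by querying extrapolated points. Cutkosky and Mehta (2020) use one such point, and He (2024) and He et al. (2026) use several. Extrapolation leaves an interpolation remainder, which limits its reach. Our method estimates this remainder without bias from a higher-order oracle.

**Other higher-order models.** Wu et al. (2026) characterize higher-order finite-sum optimization, and Shyam and Bullins (2026) study biased derivatives. Adil et al. (2025) trade gradient queries against Hessian queries when the gradients are exact.

## 2 Notation and Assumptions

**Notations.** We write $[n]=\{1,\dots,n\}$. A $k$-tensor $V$ is a $k$-linear form, and $\|V\|$ is the supremum of $|V[y_1,\dots,y_k]|$ over Euclidean unit vectors. Filling $\ell$ slots with $v$ is written $V[v^\ell]$. For a random tensor, $\|V\|_{L^p}$ is the $L^p$ norm of $\|V\|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $p_1$.

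**Assumption 2.1 (Objective).** $F\in C^m(\mathbb R^d)$ and $F(0)-\inf F\le\Delta$. For each $j\in[m]$, the derivative $\nabla^jF$ is $L_j$-Lipschitz, where $0<L_j<\infty$.

**Assumption 2.2 (One tail index per order).** For each $k\in S$ there is an estimator $G_k$ such that, for every $x$,

$$\mathbb E\,G_k(x,\xi)=\nabla^kF(x),\qquad \|G_k(x,\xi)-\nabla^kF(x)\|_{L^{p_k}}\le\sigma_k .$$

Here $\sigma_k>0$, $p_1\in(1,\infty]$, and $p_k\in[1,\infty]$ for $k\ge2$.

As in Arjevani et al. (2020), the estimators need not be derivatives of one another. This allows separate measurement errors at each order, as well as score-function estimators. Section 5 treats derivatives of a single sample loss.

**Assumption 2.3 (Noise-dominated higher derivatives).** $\sigma_k\ge L_{k-1}$ for every $k\in S\setminus\{1\}$.

Up to a factor of two, Assumption 2.3 amounts to bounding the raw moment of $G_k$, as weak average smoothness does for gradient differences. It is not needed for the exponent (2).

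**Protocol.** Fix an integer $K\ge1$ and prices $w_k>0$, with $w_1=1$. In each round, a randomized algorithm names at most $K$ points and a nonempty set of orders from $S$. It pays $w_k$ for each named order $k$. One fresh seed $\xi$ is drawn, and the algorithm receives $F(x)$ and $G_k(x,\xi)$ for all named points and orders. Its output may be any point.

For each $d$, take the infimum of the worst-case expected cost over algorithms that guarantee $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every instance. The complexity $\mathfrak m_\varepsilon$ is the supremum of this quantity over $d$.

**The critical distance.** For $j\in[m]$ and $k\in S\setminus\{1\}$, define

$$N=\Big(\frac{\sigma_1}{\varepsilon}\Big)^{1/\tau_1},\qquad \bar r_j=\Big(\frac{\varepsilon}{L_j}\Big)^{1/j},\qquad r_k=\left(\frac{\varepsilon}{\sigma_k}\Big(\frac N{w_k}\Big)^{\tau_k}\right)^{1/(k-1)}.\tag{3}$$

Let $r_\star$ be the largest of all the $\bar r_j$ and $r_k$.

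The number $N$ is the cost of estimating one gradient to accuracy $\varepsilon$. For the same cost, order $k$ can carry that estimate over a distance $r_k$, while smoothness alone carries it over a distance $\bar r_j$. A descent path has length of order $\Delta/\varepsilon$. This explains the form of the bounds below.

## 3 Lower Complexity Bounds

**Theorem 3.1.** Under Assumptions 2.1–2.3, let $0<\varepsilon\le c\min\{\sigma_1,\sqrt{L_1\Delta}\}$. For every $K$ and all prices,

$$\mathfrak m_\varepsilon\ \ge\ c\,N\Big(1+\frac{\Delta}{\varepsilon r_\star}\Big).$$

In the hard instances, the noise is almost surely bounded at every order with $p_k>2$.

The main instance is a chain of about $\Delta/(\varepsilon r_\star)$ links, each containing a hidden unit vector. An order with $p_k\le2$ reveals the current vector rarely. An order with $p_k>2$ reveals its tensor powers in every query, under strong noise. Whatever mixture of orders is used, each link costs order $N$. The construction is in Appendix A and the proof is in Appendix B.

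## 4 Optimal Method for Derivatives of Any Order

Suppose that we move from $x$ to $x+\alpha rv$, where $\|v\|=1$ and $0<\alpha\le1$. Put $\varphi(s)=\nabla F(x+srv)$. The update $g\leftarrow(1-\alpha)g+\alpha Y$ tracks the gradient without bias if $Y$ has mean

$$\Lambda\varphi:=\frac{\varphi(\alpha)-(1-\alpha)\varphi(0)}{\alpha}.$$

Estimating the two values separately would amplify the noise by $1/\alpha$. The classical Peano representation avoids this.

For $\ell\in[m]$, take the nodes $\nu_i=i/\max\{1,\ell-1\}$, $0\le i<\ell$, and let $\pi_i$ be their Lagrange polynomials. With the convention $(t)_+^0=\mathbf 1\{t>0\}$, set

$$c_i=\Lambda\pi_i,\qquad \kappa(s)=\frac1{(\ell-1)!}\Big[\frac{(\alpha-s)_+^{\ell-1}}\alpha-\sum_ic_i(\nu_i-s)_+^{\ell-1}\Big].$$

Lemma C.1 shows that

$$\Lambda\varphi=\sum_ic_i\varphi(\nu_i)+\int_0^1\kappa(s)\varphi^{(\ell)}(s)\,ds,\qquad \sum_i|c_i|\le A,\qquad\|\kappa\|_1\le A,\tag{4}$$

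where $A\ge1$ depends only on $m$. The right side involves only derivatives of $F$ of orders $1$ and $\ell+1$.

> **Algorithm 1: NSGD-RC (normalized SGD with remainder correction).**
>
> The parameters are $\ell,r,\alpha,\lambda,B_{\rm init},I$. Every query uses a fresh seed.
>
> Set $x_0=0$, and let $g_0$ be the average of $B_{\rm init}$ gradient queries at $x_0$. For $t=0,\dots,I-1$:
>
> 1. Set $v_t=-g_t/\|g_t\|$, or any unit vector if $g_t=0$. Set $x_{t+1}=x_t+\alpha rv_t$.
> 2. Set $Y_t=\sum_{i<\ell}c_i\,G_1(x_t+\nu_irv_t,\xi_{t,i})$.
> 3. If $\lambda>0$ and $\|\kappa\|_1>0$, make $\lceil\lambda\rceil$ independent trials. In each, with probability $\lambda/\lceil\lambda\rceil$, draw $s\in[0,1]$ with density $|\kappa|/\|\kappa\|_1$ and add to $Y_t$ the vector
> $$\lambda^{-1}\|\kappa\|_1\operatorname{sign}(\kappa(s))\,r^\ell\,G_{\ell+1}(x_t+srv_t,\xi)[v_t^\ell].$$
> 4. Set $g_{t+1}=(1-\alpha)g_t+\alpha Y_t$.
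>
> Output a uniformly random element $\hat x$ of $x_0,\dots,x_{I-1}$.

With $\ell=1$ and $\lambda=1$, this is a form of Hessian-corrected momentum. With $\lambda=0$, it is a form of extrapolated momentum.

### 4.1 Convergence Analysis

Choose an index that attains $r_\star$.

- If $r_\star=\bar r_j$, take $\ell=j$ and $\lambda=0$.
- If $r_\star=r_k$, take $\ell=k-1$ and $\lambda=\alpha N/w_k$.

In both cases, put $\eta=1/(48A)$ and

$$r=\eta r_\star,\quad \alpha=\min\Big\{\frac{\eta^{1/\tau_1}}N,\frac{\varepsilon}{2L_1r}\Big\},\quad B_{\rm init}=\big\lceil\eta^{-1/\tau_1}N\big\rceil,\quad I=\Big\lceil\frac{4\Delta}{\varepsilon\alpha r}\Big\rceil.\tag{5}$$

**Theorem 4.1.** Under Assumptions 2.1–2.3, let $0<\varepsilon\le\sigma_1$. With these parameters, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$, and its expected cost is at most

$$C\left[N\Big(1+\frac{\Delta}{\varepsilon r_\star}\Big)+\frac{L_1\Delta}{\varepsilon^2}\right].\tag{6}$$

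It uses one point per seed and no function values.

### 4.2 Discussion of the Obtained Results

The last term of (6) is dominated if $L_1\Delta\le\sigma_1^2$ or if $L_1r_\star\le N\varepsilon$. The second condition holds for all small $\varepsilon$ when the other parameters are fixed, because $r_\star=O(1+\varepsilon\sqrt N)$ and $N\varepsilon\to\infty$. Theorems 3.1 and 4.1 then give

$$\mathfrak m_\varepsilon\asymp N\Big(1+\frac\Delta{\varepsilon r_\star}\Big),$$

with constants that depend only on $m$ and $p_1$.

In the next three corollaries, $\Delta$, $L_j$ and $\sigma_k$ are arbitrary fixed positive numbers, and the implied constants may depend on them. Only Assumptions 2.1 and 2.2 are imposed.

**Corollary 4.2 (Optimal exponent).** For fixed prices, $\mathfrak m_\varepsilon=\Theta(\varepsilon^{-e(S)})$ as $\varepsilon\to0$, with $e(S)$ given by (2).

In particular, moments beyond the second do not improve the exponent in this model. If $S\ne\{1\}$, the complexity is $\Theta(\varepsilon^{-3})$ even when all the noise is almost surely bounded.

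**Corollary 4.3 (When the elbow fails).** Let $m\ge3$ and $a_k=\dfrac{\tau_1-\tau_k}{(k-1)\tau_1}$.

1. We have $e([m])<e([2])$ if and only if $\tau_2<2\tau_1$ and $a_k<\min\{a_2,1/m\}$ for some $3\le k\le m$.
2. Let $p_1=p$ and $p_2=\dots=p_m=q$, with $p,q\in(1,2]$. Put $b=\dfrac{p-q}{q(p-1)}<1$.
   - If $q\ge p$, then $e([m])=e([2])$.
   - If $q<p$ and $m>1/(1-b)$, then $e([m])<e([2])$.
   - If $0<b<1/m$, then $e([1])>e([2])>\dots>e([m])$, and
   $$e([k])=\frac{2p-1}{p-1}+\frac b{k-1}\qquad(2\le k\le m).$$

The inequality $a_k<a_2$ says that the point $(k,\tau_k)$ lies above the line through $(1,\tau_1)$ and $(2,\tau_2)$. For a larger gap than the one in the introduction, take $m=3$ and $(p_1,p_2,p_3)=(\tfrac65,\tfrac65,2)$. Second-order methods need $\Theta(\varepsilon^{-7})$ queries. Third-order methods need $\Theta(\varepsilon^{-6})$, which is the cost of estimating a single gradient.

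**Corollary 4.4 (Exchange rates under finite variance).** Let $S=\{1,k\}$ with $k\ge2$, let $p_1,p_k\ge2$, and fix $-1<a<1/m$. Put

$$n_1=\varepsilon^{-3-a},\qquad n_k=\varepsilon^{-3+(2k-3)a}.$$

There are constants $0<c'<C'$ such that, for small $\varepsilon$, expected budgets of $C'n_1$ gradient queries and $C'n_k$ order-$k$ queries suffice, while budgets of $c'n_1$ and $c'n_k$ do not.

In this range the frontier is $n_1n_2\asymp\varepsilon^{-6}$ for Hessians and $n_1^3n_3\asymp\varepsilon^{-12}$ for third derivatives. The frontiers of all orders cross at $n_1=n_k=\varepsilon^{-3}$, and this crossing is the classical elbow. When gradients are the more plentiful resource ($a>0$), a higher order needs polynomially fewer queries than the Hessian.

## 5 Optimality of Gradient Methods for Sample Losses

We call an instance a *sample-loss instance* if there is a random function $f(\cdot,\xi)\in C^m$ with $G_k(x,\xi)=\nabla^kf(x,\xi)$ for all $k\in S$. The method NSGD-MVR, analyzed by Fradin et al. (2025), is Algorithm 1 with steps 2 and 3 replaced by

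$$Y_t=\alpha^{-1}\big[\nabla f(x_{t+1},\xi_t)-(1-\alpha)\nabla f(x_t,\xi_t)\big].\tag{7}$$

**Theorem 5.1.** Suppose that Assumptions 2.1–2.3 hold, all prices equal one, $K\ge2$, and $p_k\le2$ for all $k\in S$. Let $0<\varepsilon\le c\min\{\sigma_1,\sqrt{L_1\Delta}\}$.

1. The lower bound of Theorem 3.1 holds over sample-loss instances.
2. On sample-loss instances, the bound (6) is attained with gradient queries only. If $r_\star=r_k$ for some $k$, it is attained by NSGD-MVR with the parameters (5). Otherwise it is attained by Algorithm 1 with $\lambda=0$.

NSGD-MVR therefore benefits from the tails of derivatives that it never evaluates. For tail indices $(\tfrac65,\tfrac65,2)$ it costs $O(\varepsilon^{-6})$, whereas an analysis based on the first two indices gives $O(\varepsilon^{-7})$. The mechanism is the one behind the Landau–Kolmogorov inequality: for a sample loss, identity (4) can be applied to the noise itself.

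Our methods need to know the problem parameters. The lower bounds do not cover exact higher derivatives, or sample losses with some $p_k>2$.

## A Additional Definitions

### A.1 The Worst-Case Function

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\Psi(t)=\Gamma(t-2)$. Fix a nonnegative, nondecreasing $C^\infty$ function $\Phi$ whose derivative has compact support and satisfies $\Phi'\ge5$ on $[-1,4]$. Define

$$R=1+\big(\|\Phi'\|_\infty+\|\Psi'\|_\infty\|\Phi\|_\infty\big)\big(1+4\|\Gamma'\|_\infty\big),\qquad \rho(y)=\big(1-\Gamma(\|y\|^2/R^2)\big)y\quad(y\in\mathbb R^D).$$

The map $\rho$ is the identity on the ball of radius $R$, and $\|\rho\|\le2R$ everywhere. Its Jacobian has norm at most $1+4\|\Gamma'\|_\infty$. Each of its higher derivatives is bounded independently of $D$.

Let $u_1,\dots,u_T$ be unit vectors in $\mathbb R^D$. For $x=(x^1,\dots,x^T)\in(\mathbb R^D)^T$, set $z_0\equiv4$ and

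$$z_j(x)=\langle u_j,\rho(x^j)\rangle,\qquad h_j=\Psi(z_{j-1})\Phi(z_j),\qquad \Theta_j=1-\Gamma\Big(2\sum_{i\ge j}\Gamma(z_i)^2\Big),$$

$$H(x)=\tfrac12\|x\|^2-\sum_{j=1}^Th_j(x),\qquad W(x)=\sum_{j=1}^T\Theta_j(x)h_j(x).$$

**Lemma A.1.** There is a constant $C_0\ge2$, depending only on $m$, such that:

1. $H(0)-\inf H\le C_0T$.
2. $\|\nabla^kH\|\le C_0$ for $2\le k\le m+1$.
3. $\|\nabla^kW\|\le C_0$ for $1\le k\le m$.
4. If $z_T(x)<1$, then $\|\nabla H(x)\|\ge1$.

*Proof.* Part 1 follows from $0\le h_j\le\|\Phi\|_\infty$.

For part 2, each $h_j$ has bounded derivatives and depends only on blocks $j-1$ and $j$. Write $y^{(j)}$ for the restriction of $y$ to these blocks. For $k\ge2$ and unit vectors $y_1,\dots,y_k$, Cauchy–Schwarz gives

$$\sum_j|\nabla^kh_j[y_1,\dots,y_k]|\le C\sum_j\|y_1^{(j)}\|\,\|y_2^{(j)}\|\le2C.$$

For part 3, put $\Sigma_j=\sum_{i\ge j}\Gamma(z_i)^2$. The preceding argument bounds its derivatives of order at least two. Its summands depend on separate blocks, so $\|\nabla\Sigma_j\|^2\le C\Sigma_j$. The derivatives of $\Theta_j$ vanish where $\Sigma_j>1$. Hence $\Theta_jh_j$ has bounded derivatives, uniformly in $j$, $T$ and $D$. Its support lies in

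$$\{x:\ z_{j-1}(x)\ge3,\ \ z_i(x)\le2\text{ for all }i\ge j\}.$$

These closed sets are pairwise disjoint, which proves part 3.

For part 4, let $j\ge1$ be the first index with $z_j<4$. Then $\Psi(z_{j-1})=1$. Block $j$ of $\nabla H$ equals $x^j-\mu\,\nabla\rho(x^j)^\top u_j$, where

$$\mu=\Phi'(z_j)+\Psi'(z_j)\Phi(z_{j+1})\ge\Phi'(z_j),$$

and the second summand is absent if $j=T$. If $\|x^j\|\ge R$, this block has norm at least one by the choice of $R$. Otherwise $\rho$ is the identity near $x^j$, and the inner product of the block with $u_j$ is $z_j-\mu$. This is at most $-1$, both when $z_j\le-1$ and when $-1<z_j<4$. ∎

### A.2 The Derivative Estimators

Let $J=J(x)\in[T+1]$ be the least index such that $z_i(x)<1$ for all $J\le i\le T$. Let $\mathbf V=(V_1,\dots,V_m)$ be a tuple in which $V_i$ is an $i$-tensor on $\mathbb R^D$. If $J\le T$, define

$$\mathcal N_k(x;\mathbf V)=\nabla_y^k\left[\Psi(z_{J-1}(y))\sum_{i=1}^m\frac{\Phi^{(i)}(z_J(x))}{i!}\,V_i\big[(\rho(y^J)-\rho(x^J))^i\big]\right]_{y=x}.$$

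If $J=T+1$, set $\mathcal N_k=0$. The map $\mathcal N_k$ is linear in $\mathbf V$, and the product rule gives $\|\mathcal N_k(x;\mathbf V)\|\le C\max_i\|V_i\|$.

A *Gaussian tuple* $\mathbf Z$ has independent normal entries with mean zero and variance $1/D$. Its truncation $\bar{\mathbf Z}$ equals $\mathbf Z$ if $\max_i\|Z_i\|\le C_Z$, and equals zero otherwise. The constant $C_Z$ is that of Lemma E.2. For a unit vector $u$, write $\mathbf U(u)=(u,u^{\otimes2},\dots,u^{\otimes m})$.

Call an order *heavy* if $p_k\le2$ and *light* otherwise. Fix numbers $M_k\ge1$. A seed consists of a uniform variable $\omega\in[0,1]$ and Gaussian tuples $\mathbf Z_{k,j}$, all independent. Put $\beta_k=\mathbf 1\{\omega\le1/M_k\}$ and

$$\widehat H_k(x)=\begin{cases}\nabla^kH(x)-(M_k\beta_k-1)\nabla^kW(x),&k\text{ heavy},\\[2pt] \nabla^kH(x)-\sqrt{M_k}\,\mathcal N_k(x;\bar{\mathbf Z}_{k,J(x)}),&k\text{ light}.\end{cases}\tag{8}$$

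**Lemma A.2.** After enlarging $C_0$, so that also $C_0\ge C_Z$, the estimators (8) are unbiased and satisfy

$$\|\widehat H_k(x)-\nabla^kH(x)\|_{L^{p_k}}\le C_0M_k^{\tau_k}.$$

For light orders, the same bound holds almost surely.

Suppose further that $J=J(x)\le T$. Given $x$, the scalars $z_i(x)$ and the vectors $u_1,\dots,u_{J-1}$, one can compute $H(x)$. One can also compute $\widehat H_k(x)$ in each of these cases:

1. $u_J$ and the seed are given.
2. $k$ is heavy and $\beta_k=0$.
3. $k$ is light and $\mathbf U(u_J)+\sqrt{M_k}\,\bar{\mathbf Z}_{k,J}$ is given.

*Proof.* We have $\mathbb E[M_k\beta_k]=1$, and $\bar{\mathbf Z}$ has a symmetric law. This gives unbiasedness. For a heavy order, $\|M_k\beta_k-1\|_{L^{p_k}}\le M_k^{\tau_k}+1\le2M_k^{\tau_k}$, and Lemma A.1 bounds $\nabla^kW$. For a light order, the noise is at most $CC_Z\sqrt{M_k}$.

In a neighborhood of $x$ we have $z_i<1$ for all $i\ge J$. There, $h_i=0$ for $i>J$, and $\Theta_J=1$, and no $\Theta_i$ depends on $u_J,\dots,u_T$. Thus $H$ and $W$ locally involve only $u_1,\dots,u_J$, which proves case 1. Moreover, $h_J$ cancels in $H+W$. When $\beta_k=0$ we have $\widehat H_k=\nabla^k(H+W)$, which proves case 2.

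Expanding $\Phi$ to order $m$ around $z_J(x)$ gives, for $k\le m$,

$$\nabla^kh_J(x)=\Phi(z_J(x))\,\nabla^k(\Psi\circ z_{J-1})(x)+\mathcal N_k(x;\mathbf U(u_J)).$$

Case 3 follows from the linearity of $\mathcal N_k$. ∎

## B Proofs of the Lower Bounds

### B.1 One Hidden Direction

Put $c_0=1/(64mR^2)$.

**Lemma B.1.** Let $u$ be uniform on the unit sphere of $\mathbb R^D$. A randomized procedure adaptively takes at most $n\le D$ actions of two kinds:

- a *probe*: choose $y$ with $\|y\|\le2R$ and learn $\langle u,y\rangle$;
- an *observation*: choose $M>0$ and learn $\mathbf U(u)+\sqrt M\,\mathbf Z$, with a fresh Gaussian tuple $\mathbf Z$.

Suppose that the sum of $1/M$ over all observations never exceeds $c_0$. Call a probe a *hit* if $\langle u,y\rangle\ge1$. Then

$$\mathbb P(\text{some probe is a hit})\le5^{n/2}e^{-D/(128R^2)}.$$

*Proof.* Let $\mathbb P_0$ be the law of the experiment in which every observation returns $\sqrt M\,\mathbf Z$ instead. Under $\mathbb P_0$, condition on all randomness other than $u$. Apply Gram–Schmidt to the probes, and pad the resulting list to orthonormal vectors $e_1,\dots,e_n$.

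Each $e_i$ is determined by $\langle u,e_1\rangle,\dots,\langle u,e_{i-1}\rangle$. Given these values, the component of $u$ orthogonal to $e_1,\dots,e_{i-1}$ is uniform on a sphere. By induction, $(\langle u,e_i\rangle)_{i\le n}$ has the law of the first $n$ coordinates of $u$.

A hit forces this vector to have norm at least $1/(2R)$. Take a $\tfrac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. The vector then has inner product at least $1/(4R)$ with some point of the net. For a fixed unit vector $e$ and $0\le t<1$, we have $\mathbb P(\langle u,e\rangle\ge t)\le e^{-Dt^2/2}$ (Ball, 1997, Lemma 2.2). Hence

$$\mathbb P_0(\text{hit})\le5^ne^{-D/(32R^2)}.$$

Let $\mathcal L=d\mathbb P/d\mathbb P_0$ for the joint law of $u$, the internal randomness and the transcript. It is a product of Gaussian likelihood ratios, one per observation. The entries of $\mathbf U(u)$ have squared sum $m$, so the conditional second moment of one factor under $\mathbb P_0$ is $e^{mD/M}$.

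Consequently, the squared partial products multiplied by $\exp(-mD\sum1/M)$ form a martingale of mean one. This gives $\mathbb E_0\mathcal L^2\le e^{mc_0D}=e^{D/(64R^2)}$. The claim follows from $\mathbb P(\text{hit})^2\le\mathbb E_0\mathcal L^2\cdot\mathbb P_0(\text{hit})$. ∎

### B.2 Proof of Theorem 3.1

**Step 1: Scaling.** Set

$$\varepsilon'=16\varepsilon,\quad r=16C_0r_\star,\quad N'=\Big(\frac{\sigma_1}{C_0\varepsilon'}\Big)^{1/\tau_1},\quad M_k=\max\Big\{1,\frac{N'}{w_k}\Big\},\quad T=\Big\lfloor\frac\Delta{C_0\varepsilon'r}\Big\rfloor.$$

The number $N'$ is a constant multiple of $N$, and $1\le N'\le N$ when $c$ is small. In Steps 1–3 we assume $T\ge1$. Draw $u_1,\dots,u_T$ independently and uniformly from the sphere, and define

$$F(x)=\varepsilon'rH(x/r),\qquad G_k(x,\xi)=\varepsilon'r^{1-k}\widehat H_k(x/r).$$

By Lemma A.1, the initial gap is at most $\Delta$. The Lipschitz constant of $\nabla^jF$ is at most $C_0\varepsilon'r^{-j}\le\varepsilon r_\star^{-j}\le L_j$.

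By Lemma A.2, the gradient noise is at most $C_0\varepsilon'(N')^{\tau_1}=\sigma_1$. For $k\ge2$, the noise is at most

$$C_0\varepsilon'r^{1-k}M_k^{\tau_k}\le\varepsilon r_\star^{1-k}\max\{1,(N/w_k)^{\tau_k}\}\le\max\{L_{k-1},\sigma_k\}=\sigma_k.$$

Here we used $r_\star\ge\bar r_{k-1}$, $r_\star\ge r_k$ and Assumption 2.3. The instance is therefore admissible. From now on we work with the unscaled function $H$.

**Step 2: Simulating the oracle.** Consider an algorithm whose cost never exceeds $\mathcal B=c_0N'T/8$. It makes at most $n_0=\mathcal B/\min_kw_k$ rounds. By Lemma E.2, removing the truncation from all Gaussian tuples changes the run with probability $o(1)$ as $D\to\infty$. We remove it.

The *load* of a round is the sum of $1/M_k$ over its named orders. Since $1/M_k\le w_k/N'$, the total load is at most $\mathcal B/N'$.

A simulator answers the algorithm in phases $j=1,\dots,T$. In phase $j$ it knows $u_1,\dots,u_{j-1}$, and it handles a round as follows.

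1. For every named point $x$ and every $i\ge j$, it probes $u_i$ with $\rho(x^i)$. It stops if there is a hit. Otherwise it knows all the $z_i(x)$, and $J(x)\le j$.
2. It draws $\omega$. The round is *closing* if a named heavy order has $\beta_k=1$, or if the load of this phase, including this round, exceeds $c_0$.
3. In a closing round, it is given $u_j$, draws the rest of the seed, answers, and starts phase $j+1$. It stops if $j=T$.
4. In any other round, it requests the observation $\mathbf U(u_j)+\sqrt{M_k}\,\mathbf Z_{k,j}$ for each named light order. It draws the tuples with second index below $j$ itself, and answers.

At the end, it probes the algorithm's output as in item 1. By Lemma A.2, the simulator reproduces the true answers until it stops.

**Step 3: Bounding the progress.** Fix $i\in[T]$. Until $u_i$ is handed over, the simulation is a procedure of the kind in Lemma B.1 for $u_i$. The other hidden vectors are independent of $u_i$ and count as internal randomness. The procedure takes at most $(K+m)n_0+1$ actions, a number independent of $D$. A union bound over $i$ shows that a hit has probability $o(1)$, uniformly over algorithms.

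Given the past, the probability that a named heavy order has $\beta_k=1$ is at most the load of the round. Each phase closed for the other reason has load above $c_0$. The expected number of closed phases is therefore at most

$$\Big(1+\frac1{c_0}\Big)\frac{\mathcal B}{N'}\le\frac T4.$$

By Markov's inequality, all $T$ phases close with probability at most $1/4$. With probability at least $3/4-o(1)$, the last phase does not close and there is no hit, so the output has $z_T<1$. Lemma A.1 now gives, for large $D$,

$$\mathbb P\big(\|\nabla F(\hat x)\|\ge8\varepsilon\big)\ge\tfrac12.\tag{9}$$

**Step 4: The additive term.** For $u$ uniform on the sphere of $\mathbb R^D$, take

$$F(x)=\frac{L_1}2\|x\|^2-\varepsilon'\langle u,x\rangle.$$

Its gap is $128\varepsilon^2/L_1\le\Delta$. Its derivatives of order at least two do not depend on $u$, and we return them exactly. The gradient estimator is $L_1x-\varepsilon'N'\beta_1u$ if order one is heavy, and $L_1x-\varepsilon'(u+\sqrt{N'}\,\bar Z_1)$ if it is light. Here $\bar Z_1$ is the vector component of a truncated Gaussian tuple. In both cases the noise is at most $\sigma_1$.

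Repeat Steps 2 and 3 with a single phase and budget $c_0N'/8$, probing $2x/\|x\|$ at each nonzero point $x$. These probes determine the function values. With probability at least $3/4-o(1)$, the output satisfies $\langle u,\hat x\rangle\le\|\hat x\|/2$. In that event,

$$\|\nabla F(\hat x)\|^2\ge L_1^2\|\hat x\|^2-\varepsilon'L_1\|\hat x\|+\varepsilon'^2\ge\tfrac34\varepsilon'^2.$$

So (9) holds for this family too.

**Step 5: Passing to expected cost.** Take either family, with its budget $\mathcal B$. Suppose that an algorithm has expected cost at most $\mathcal B/4$ and satisfies $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every instance. Stop it just before its cost would exceed $\mathcal B$, and output zero in that case.

By Markov's inequality, the stopped algorithm has $\mathbb P(\|\nabla F(\hat x)\|\ge8\varepsilon)\le\frac14+\frac18$. This contradicts (9). Therefore

$$\mathfrak m_\varepsilon\ge\frac{c_0}{32}N'\max\{1,T\}\ge cN\Big(1+\frac\Delta{\varepsilon r_\star}\Big).\qquad∎$$

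## C Missing Proofs in Section 4

### C.1 Auxiliary Lemmas

**Lemma C.1.** Let $\varphi:[0,1]\to\mathbb R^d$ be of class $C^{\ell-1}$ with $\varphi^{(\ell-1)}$ Lipschitz. Then (4) holds, with $A$ independent of $\alpha\in(0,1]$.

*Proof.* Since $\Lambda\pi_i=\pi_i(0)+(\pi_i(\alpha)-\pi_i(0))/\alpha$, we have $|c_i|\le|\pi_i(0)|+\max_{[0,1]}|\pi_i'|$. Integrating the definition of $\kappa$ gives $\|\kappa\|_1\le1+\sum_i|c_i|$. These bounds define $A$.

The functional $\varphi\mapsto\Lambda\varphi-\sum_ic_i\varphi(\nu_i)$ vanishes on polynomials of degree less than $\ell$. Apply it to Taylor's formula

$$\varphi(t)=\sum_{i<\ell}\frac{t^i}{i!}\varphi^{(i)}(0)+\int_0^1\frac{(t-s)_+^{\ell-1}}{(\ell-1)!}\varphi^{(\ell)}(s)\,ds.$$

The integral vanishes at $t=0$, so the result is $\int_0^1\kappa\,\varphi^{(\ell)}$. ∎

Write $e_t=g_t-\nabla F(x_t)$ and $\varphi_t(s)=\nabla F(x_t+srv_t)$. The next lemma is the standard descent estimate for normalized methods (Cutkosky and Mehta, 2020).

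**Lemma C.2.** With the parameters (5), if $\mathbb E\|e_t\|\le\varepsilon/4$ for all $t<I$, then $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.

*Proof.* Put $\gamma=\alpha r$. We have

$$\langle\nabla F(x_t),v_t\rangle\le-\|g_t\|+\|e_t\|\le-\|\nabla F(x_t)\|+2\|e_t\|.$$

Insert this into $F(x_{t+1})\le F(x_t)+\gamma\langle\nabla F(x_t),v_t\rangle+L_1\gamma^2/2$ and sum over $t$. The result is

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\gamma I}+\frac\varepsilon2+\frac{L_1\gamma}2\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4.\qquad∎$$

### C.2 Proof of Theorem 4.1

By the definition of $\Lambda$, we have $\nabla F(x_{t+1})=(1-\alpha)\nabla F(x_t)+\alpha\Lambda\varphi_t$. Hence

$$e_n=(1-\alpha)^ne_0+\alpha\sum_{t<n}(1-\alpha)^{n-1-t}(Y_t-\Lambda\varphi_t).\tag{10}$$

We split $\Lambda\varphi_t$ by (4) and bound three contributions to $\mathbb E\|e_n\|$. Put $q_k=\min\{p_k,2\}$, so that $\tau_k=1-1/q_k$.

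**Initial error.** The first inequality of Lemma E.1 gives $\mathbb E\|e_0\|\le2\sigma_1B_{\rm init}^{-\tau_1}\le2\eta\varepsilon$.

**Gradient noise.** Subtract $\sum_ic_i\varphi_t(\nu_i)$ from the vector computed in step 2. The difference is conditionally centered and has $L^{q_1}$ norm at most $A\sigma_1$. By Lemma E.1, it contributes at most $2A\sigma_1\alpha^{\tau_1}\le2A\eta\varepsilon$.

**The remainder.** Suppose first that $r_\star=\bar r_\ell$ and $\lambda=0$. Then $\|\varphi_t^{(\ell)}\|\le L_\ell r^\ell\le\eta\varepsilon$ almost everywhere. The weights in (10) sum to at most one, so the omitted integral contributes at most $A\eta\varepsilon$.

Suppose now that $r_\star=r_k$ and $\ell=k-1$. Let $X_{t,i}$ be the vector added in trial $i$ of step 3, with $X_{t,i}=0$ if the trial makes no query. Since $\varphi_t^{(\ell)}(s)=r^\ell\nabla^kF(x_t+srv_t)[v_t^\ell]$, the conditional mean of $\sum_iX_{t,i}$ is $\int_0^1\kappa\,\varphi_t^{(\ell)}$.

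Assumption 2.3 gives $\|G_k\|_{L^{q_k}}\le\sigma_k+L_{k-1}\le2\sigma_k$. Centering at most doubles an $L^{q_k}$ norm, and the expected number of queries in step 3 is $\lambda$. Writing $\mathbb E_t$ for expectation given the past, we obtain

$$\sum_i\mathbb E\|X_{t,i}-\mathbb E_tX_{t,i}\|^{q_k}\le\lambda^{1-q_k}(4A\sigma_kr^\ell)^{q_k}.$$

By Lemma E.1 and (3), the contribution is at most

$$8A\sigma_kr^\ell\Big(\frac\alpha\lambda\Big)^{\tau_k}=8A\sigma_kr^\ell\Big(\frac{w_k}N\Big)^{\tau_k}=8A\varepsilon\Big(\frac r{r_k}\Big)^\ell\le8A\eta\varepsilon.$$

**Conclusion.** In both cases $\mathbb E\|e_n\|\le12A\eta\varepsilon=\varepsilon/4$, so Lemma C.2 applies. Step 2 costs $\ell\le m$. Step 3, when it is used, has expected cost $w_k\lambda=\alpha N\le1$. The total expected cost is at most $B_{\rm init}+(m+1)I$, and

$$I\le1+\frac{4N\Delta}{\eta^{1+1/\tau_1}\varepsilon r_\star}+\frac{8L_1\Delta}{\varepsilon^2}.$$

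Since $N\ge1$, this proves (6). ∎

### C.3 Proofs of the Corollaries

The class of instances grows with each $L_j$ and each $\sigma_k$. For an upper bound, we may therefore replace $\sigma_k$ by $\max\{\sigma_k,L_{k-1}\}$. For a lower bound, we may replace $L_{k-1}$ by $\min\{\sigma_k,L_{k-1}\}$. Assumption 2.3 then holds, and only constants have changed.

**Corollary 4.2.** With $a_k=(\tau_1-\tau_k)/((k-1)\tau_1)$, we have $N\asymp\varepsilon^{-1/\tau_1}$, $\max_j\bar r_j\asymp\varepsilon^{1/m}$ and $r_k\asymp\varepsilon^{a_k}$. Also $\varepsilon^{-2}=O(N)$. Substitute these into Theorems 3.1 and 4.1. ∎

**Corollary 4.3.** The maximum in (2) is positive for $S=[2]$ exactly when $a_2>-1$, that is, when $\tau_2<2\tau_1$. In that case it decreases exactly when the inner minimum decreases. This proves part 1.

In part 2 we have $a_k=b/(k-1)$. If $b\le0$, the smallest value is $a_2$. If $b>0$, the sequence is strictly decreasing, and $a_m<1/m$ exactly when $m>1/(1-b)$. If $0<b<1/m$, every $a_k$ is below $1/m$. ∎

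**Corollary 4.4.** The constants in Theorems 3.1 and 4.1 do not depend on the prices. Choose $w_k=n_1/n_k=\varepsilon^{-2a(k-1)}$. Then $r_\star\asymp r_k\asymp\varepsilon^a$, and the optimal cost is $\Theta(n_1)$.

An algorithm of cost $O(n_1)$ makes $O(n_1)$ gradient queries and $O(n_k)$ order-$k$ queries in expectation. Conversely, the budgets $c'n_1$ and $c'n_k$ have total cost $2c'n_1$, which is below the lower bound when $c'$ is small. ∎

## D Missing Proofs in Section 5

**Proof of Theorem 5.1, part 1.** With unit prices and all $p_k\le2$, every order is heavy and has $M_k=N'$ and $\beta_k=\beta_1$. The estimators in Step 1 of Appendix B.2 are then the derivatives of the $C^\infty$ function

$$f(x,\xi)=\varepsilon'r\big[H(x/r)-(N'\beta_1-1)W(x/r)\big].$$

Those in Step 4 are the derivatives of $\frac{L_1}2\|x\|^2-\varepsilon'N'\beta_1\langle u,x\rangle$. Both hard families therefore consist of sample-loss instances.

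**Part 2.** If $r_\star=\bar r_j$, Theorem 4.1 already uses only gradients. Suppose that $r_\star=r_k$, and put $\ell=k-1$ and

$$\zeta_t(s)=\nabla f(x_t+srv_t,\xi_t)-\nabla F(x_t+srv_t).$$

For the update (7), we have $Y_t-\Lambda\varphi_t=\Lambda\zeta_t$. Applying Lemma C.1 to each realization gives

$$\Lambda\zeta_t=\sum_ic_i\zeta_t(\nu_i)+r^\ell\int_0^1\kappa(s)\big(\nabla^kf(x_t+srv_t,\xi_t)-\nabla^kF(x_t+srv_t)\big)[v_t^\ell]\,ds.$$

Both terms are conditionally centered, by Assumption 2.2 and Fubini's theorem. By Minkowski's inequality, the first has $L^{q_1}$ norm at most $A\sigma_1$, and the second has $L^{q_k}$ norm at most $A\sigma_kr^\ell$.

Apply Lemma E.1 to the two terms separately in (10). Since $\alpha\le1/N$,

$$\mathbb E\|e_n\|\le2\eta\varepsilon+2A\sigma_1\alpha^{\tau_1}+2A\sigma_kr^\ell\alpha^{\tau_k}\le6A\eta\varepsilon\le\frac\varepsilon4.$$

Lemma C.2 gives the accuracy. The method evaluates $B_{\rm init}+2I$ gradients, which is within (6). ∎

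## E Technical Lemmas

**Lemma E.1.** Let $q\in[1,2]$. Every martingale difference sequence $(X_i)$ in $\mathbb R^d$ with finite $q$-th moments satisfies

$$\mathbb E\Big\|\sum_iX_i\Big\|^q\le2\sum_i\mathbb E\|X_i\|^q.$$

Moreover, let $(X_{t,i})$ be a martingale difference sequence in lexicographic order, with $\sum_i\mathbb E\|X_{t,i}\|^q\le V^q$ for each $t$. Then, for $\alpha\in(0,1]$,

$$\mathbb E\Big\|\alpha\sum_{t<n}(1-\alpha)^{n-1-t}\sum_iX_{t,i}\Big\|\le2V\alpha^{1-1/q}.$$

*Proof.* The first statement is the vector von Bahr–Esseen inequality (Hübler et al., 2025, Lemma 10). It bounds the $q$-th moment of the weighted sum by $2\alpha^qV^q\sum_{j\ge0}(1-\alpha)^{qj}\le2\alpha^{q-1}V^q$. Jensen's inequality gives the second statement. ∎

**Lemma E.2.** There is a constant $C_Z$, depending only on $m$, such that a Gaussian tuple satisfies $\mathbb P(\max_{i\le m}\|Z_i\|>C_Z)\le e^{-D}$.

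*Proof.* Take a $1/(2m)$-net of the unit sphere with at most $(1+4m)^D$ points. Replacing the arguments of $Z_i$ one at a time shows that $\|Z_i\|$ is at most twice the maximum of $|Z_i[y_1,\dots,y_i]|$ over points of the net. Each such value is normal with mean zero and variance $1/D$. The probability is therefore at most $2m(1+4m)^{mD}e^{-DC_Z^2/8}$, which is at most $e^{-D}$ for large $C_Z$. ∎
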